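# The asymmetric VPN tree problem: exact formulations and algorithms for small imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A VPN tree must carry every traffic matrix allowed by the clients' integer thresholds. Finding a cheapest one is polynomial when the total sending and receiving thresholds agree, and NP-hard in general. We show that the difficulty is governed by the difference $\Delta$ between these totals, however many clients there are. The problem has an exact linear programming formulation of size $2^{O(\Delta)}$ times a polynomial, and some networks require size $2^{\Omega(\Delta)}$. For unit edge costs we give a randomized algorithm running in time $2^\Delta$ times a polynomial. The base 2 is optimal under the Set Cover Conjecture. We also give an approximation scheme whose exponent is linear in $1/\varepsilon$ and in the relative imbalance, and show that under Gap-ETH neither dependence can be made sublinear. Without the tree requirement the situation is different: single-path VPN design is NP-hard even when all clients but one are symmetric and $\Delta=1$.

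*Keywords:* Asymmetric VPN tree, hose model, extended formulation, fixed-parameter algorithm.

## 1 Introduction

Let $G=(V,E)$ be a connected network of $n$ routers with edge costs $c\ge 0$. Each client $p\in P$ is attached to a router $r_p$ and has nonnegative integer thresholds $b_p^+$ and $b_p^-$, not both zero. In the hose model of Duffield *et al.* [2], a nonnegative traffic matrix is feasible if every client $p$ sends at most $b_p^+$ and receives at most $b_p^-$.

The *VPN Design Problem* (VPNDP) asks for one path per ordered pair of clients and a reservation $u\in\mathbb R_+^E$ supporting every feasible matrix, at minimum cost $\sum_e c_eu_e$. In the *Asymmetric VPN Tree Problem* (AVPNTP) the paths must lie in a tree. We omit the clients' access links, whose reservations are the same in all solutions.

Let $B^+=\sum_p b_p^+$ and $B^-=\sum_p b_p^-$, both positive, and put

$$\hat B=\min\{B^+,B^-\},\qquad \Delta=|B^+-B^-|,\qquad \delta=\Delta/\hat B .$$

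We call $\Delta$ the *imbalance* and $\delta$ the *relative imbalance*. Italiano *et al.* [4] solved the tree problem in polynomial time for $\Delta=0$. Gupta *et al.* [3] showed that in general it contains the Steiner tree problem. Diarrassouba, Liguori and Mahjoub [1] start from this dichotomy and look for strong formulations of the case $\Delta>0$ with unit costs.

In this paper we determine what lies between the two sides of the dichotomy.

- **Formulations.** The AVPNTP has an exact linear formulation of size $O(8.2^\Delta)\cdot\mathrm{poly}$, independent of the costs (Theorem 3.2). Some networks with $O(\Delta^4)$ routers need size $2^{\Omega(\Delta)}$ (Theorem 3.4). No complexity assumption is used.
- **Exact algorithms.** The problem is solvable in deterministic time $O(8.2^\Delta)\cdot\mathrm{poly}$, and for unit costs in randomized time $2^\Delta\cdot\mathrm{poly}$ (Theorem 4.1). In particular, it is polynomial when $\Delta$ is logarithmic in the input size.
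- **Approximation.** For $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation can be found in time $n^{3\delta/\varepsilon}\cdot\mathrm{poly}$ (Theorem 4.2). Theorem 4.3 gives conditional lower bounds matching the base 2 and each of the two factors in this exponent.
- **Arbitrary topologies.** The VPNDP is NP-hard when all clients have $b_p^+=b_p^-=1$, except for one client that only receives one unit (Theorem 5.2).

Earlier algorithms depend on other parameters. The Dreyfus–Wagner method [9] is exponential in the number of terminals, and Nederlof [15] obtained base 2 with polynomial space for Steiner trees with small integer costs. Eisenbrand *et al.* [8] gave an approximation scheme for connected facility location when the total demand is a bounded multiple of the core cost factor. Theorem 4.2 refines their idea.

For the VPNDP, Goyal, Olver and Shepherd [5] proved that trees are optimal in the symmetric model. Rothvoß and Sanità [6] proved NP-hardness for $\Delta=0$ when individual clients may be asymmetric. Theorem 5.2 needs only one asymmetric client. We know of no earlier result parameterized by $\Delta$.

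Section 2 gives the structural lemma behind our algorithms. Section 3 treats formulations and Section 4 treats algorithms. Section 5 removes the tree requirement, and Section 6 concludes.

We write $B_p=b_p^++b_p^-$ for the *weight* of client $p$, and $B(Q)=\sum_{p\in Q}B_p$. Thus $B(P)=2\hat B+\Delta$. Distances with respect to $c$ are denoted by $d$, and $[\,\cdot\,]$ is the indicator of a condition. The symbol $\mathrm{poly}$ denotes a fixed polynomial in the input size $I$.

Finally, $\kappa$ is the largest number of clients whose total weight is at most $\Delta$. We have $\kappa\le\min\{\Delta,|P|\}$, and $\kappa$ does not change when all thresholds are scaled. We prove the upper bounds for exact solutions in terms of $\kappa$.

## 2 AVPNTP formulation

Let $T$ be a tree containing all the routers $r_p$. Suppose that its edge $e$ separates the clients into $A$ and $\bar A$. The traffic in the two directions across $e$ can be maximized independently, so the necessary reservation is

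$$u^T_e=\min\{b^+(A),b^-(\bar A)\}+\min\{b^+(\bar A),b^-(A)\}=\min\{B(A),B(\bar A),\hat B\}. \tag{1}$$

Put $u^T_e=0$ outside $T$. A *core* is a connected subgraph $S$ of $G$, possibly a single router. Its cost is

$$C(S)=\hat B\,c(S)+\sum_{p\in P}B_p\,d(r_p,S). \tag{2}$$

We recall the following characterization with its short proof.

**Lemma 2.1** (Gupta *et al.* [3]). *The optimal value $\mathrm{OPT}$ of the AVPNTP equals $\min_S C(S)$. From a core $S$ one can construct in polynomial time a VPN tree of cost at most $C(S)$.*

*Proof.* Extend a spanning tree of $S$ by a shortest-path forest rooted at $S$. By (1), the resulting tree costs at most $C(S)$.

Conversely, root a VPN tree $T$ at a router whose removal leaves components of weight at most $B(P)/2$. Then $u_e^T$ is the minimum of $\hat B$ and the weight below $e$. The root and the edges with weight at least $\hat B$ below them form a core $S$. The cost of $T$ is $\hat Bc(S)+\sum_pB_pd_T(r_p,S)\ge C(S)$. ∎

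An optimal core may be long and may serve many clients. However, all but $\kappa$ of them are served at two routers.

**Lemma 2.2.** *Let $S$ be an optimal core with fewest edges, and assign every client $p$ to a nearest router $v_p$ of $S$. Then $S$ is a tree. If it has an edge, each leaf receives weight more than $\hat B$. In all cases there are routers $a,a'\in S$, possibly equal, such that $Q=\{p: v_p\notin\{a,a'\}\}$ satisfies $B(Q)\le\Delta$.*

*Proof.* An edge on a cycle could be deleted, so $S$ is a tree. Suppose that a leaf with incident edge $e$ receives weight $w$. Deleting it and moving its clients to its neighbour changes the cost by at most $(w-\hat B)c_e$. Hence $w>\hat B$.

If $S$ has an edge, let $a,a'$ be two leaves. The remaining weight is less than $B(P)-2\hat B=\Delta$. If $S$ is a single router, then $Q=\emptyset$. ∎

For fixed routers $a,a'$, define

$$C_{aa'}=\sum_p B_p\,d(r_p,\{a,a'\}),\qquad \gamma(p,v)=B_p\big(d(r_p,\{a,a'\})-d(r_p,v)\big).$$

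Thus $\gamma(p,v)$ is the gain from serving $p$ at $v$ instead of at $a$ or $a'$. For every core $S\ni a,a'$, every $Q\subseteq P$ and every choice of routers $v_p\in S$,

$$\mathrm{OPT}\le C(S)\le C_{aa'}+\hat B\,c(S)-\sum_{p\in Q}\gamma(p,v_p). \tag{3}$$

For the objects of Lemma 2.2, equality holds throughout. In that case $|Q|\le\kappa$, and every $p\in Q$ has $B_p\le\Delta$ and $\gamma(p,v_p)\ge0$.

## 3 Polyhedral analysis

The formulations of [1] use variables $y_v$ and $z_e$ for the routers and edges of the core, and assignment variables $x_{pv}$. They minimize

$$\hat B\sum_e c_ez_e+\sum_{p,v}B_p\,d(r_p,v)\,x_{pv}. \tag{4}$$

Apart from the assignment constraints and bounds, the constraints involving $x$ are $x_{pv}\le y_v$, and $x_{pv}\ge y_v-z_e$ when $e$ is the only edge at $v$. No strengthening of the remaining constraints gives a bounded gap.

**Proposition 3.1.** *These relaxations have integrality gap $\Omega(n)$, even for unit costs and $\Delta=0$, and even if every inequality in $(y,z)$ valid for all subtrees of $G$ is added.*

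*Proof.* Take a path with $q$ edges and attach $q$ pendant routers to each end. Put a unit sender at one end of the path and a unit receiver at the other. Then $\mathrm{OPT}=q$.

Let $(y,z)$ be the convex combination of the whole network, with coefficient $1/q$, and one end of the path, with coefficient $1-1/q$. Assign each client uniformly to the pendant routers at its end. This point is feasible and has value $3+2=5$. ∎

We therefore work in an extended space. Define the *reservation polyhedron*

$$\mathcal U=\operatorname{conv}\{u^T: T\text{ a VPN tree}\}+\mathbb R^E_+ .$$

An *extended formulation* of $\mathcal U$ is a polyhedron that projects linearly onto $\mathcal U$. Its size is its number of inequalities.

### 3.1 An exact formulation

**Theorem 3.2.** *For every network and all thresholds, $\mathcal U$ has an extended formulation of size $O(8.2^\kappa)\cdot\mathrm{poly}$, which can be constructed within the same time bound.*

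We combine colour coding [10] with the Dreyfus–Wagner recursion, written as a linear program in the manner of Martin, Rardin and Campbell [12].

Let $k=\max\{\kappa,1\}$. Take a family $\mathcal H$ of maps $\chi:P\to\{1,\dots,k\}$ such that every set of at most $k$ clients receives distinct colours under some member. Naor, Schulman and Srinivasan [11] construct such a family, of size $\mathrm e^k k^{O(\log k)}\log(2|P|)$, in time $\mathrm e^k k^{O(\log k)}\cdot\mathrm{poly}$.

The formulation has one block for each triple $(a,a',\chi)\in V\times V\times\mathcal H$. A *state* of the block is a pair $(K,v)$ with $v\in V$ and $\emptyset\ne K\subseteq\{0\}\cup\chi(P)$. It requests a connection from $v$ to the serving router of one client of each nonzero colour in $K$, and to $a'$ if $0\in K$.

The block has the following nonnegative variables:

- $\lambda$, the weight of the block;
- $\omega_K$, for starting in state $(K,a)$, with $\omega_K=0$ if $0\notin K$;
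- $\zeta_{K,v,v'}$, for passing a request along the edge $vv'$ from $v$ to $v'$;
- $\mu_{\{K',K''\},v}$, for splitting a request at $v$ into disjoint nonempty sets $K',K''$;
- $\xi_{pv}$, for serving client $p$ at $v$ in answer to a request;
- $\alpha_p$ and $\alpha'_p$, for serving $p$ directly at $a$ and at $a'$.

Its constraints are

$$\sum_K\omega_K=\lambda,\qquad \alpha_p+\alpha'_p+\sum_v\xi_{pv}=\lambda\quad(p\in P), \tag{5}$$

and, for every state $(K,v)$,

$$\begin{aligned}
&[v=a]\,\omega_K+\sum_{v'}\zeta_{K,v',v}+\sum_{K':\,K'\cap K=\emptyset}\mu_{\{K,K'\},v}\\
&\quad=\sum_{v'}\zeta_{K,v,v'}+\sum_{\{K',K''\}:\,K'\cup K''=K}\mu_{\{K',K''\},v}+\sum_{p:\,K=\{\chi(p)\}}\xi_{pv}+[K=\{0\},\,v=a']\,\lambda .
\end{aligned}\tag{6}$$

The blocks are linked by

$$\sum\lambda=1,\qquad x_{pv}=\sum\big(\xi_{pv}+[v=a]\alpha_p+[v=a']\alpha'_p\big),\qquad z_{vv'}=\sum\sum_K(\zeta_{K,v,v'}+\zeta_{K,v',v}), \tag{7}$$

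where the unindexed sums run over all blocks.

*Proof of Theorem 3.2.* We first show that the minimum of (4) over (5)–(7) is $\mathrm{OPT}$ for every $c\ge0$.

Take $S,a,a',Q$ from Lemma 2.2, and choose $\chi\in\mathcal H$ injective on $Q$. Give this block weight one. Root $S$ at $a$, place colour $0$ at $a'$, and place colour $\chi(p)$ at $v_p$ for each $p\in Q$. Start with the request $\{0\}\cup\chi(Q)$ at $a$.

At each router, split the request repeatedly into the single colours placed there and the nonempty colour sets of its child subtrees. Pass the latter along the corresponding edges. Serve each client outside $Q$ at the nearer of $a$ and $a'$. This satisfies (5)–(7) and uses each edge of $S$ at most once, so it costs at most $\mathrm{OPT}$.

For the reverse inequality, fix a block. Let $\Phi(K,v)$ be the minimum of

$$\hat Bc(S)-\sum_{p\in Q}\gamma(p,v_p)$$

over the following choices. The core $S$ contains $v$, and contains $a'$ if $0\in K$. The set $Q$ consists of one client of each nonzero colour in $K$, and $v_p\in S$ for all $p\in Q$. These values are finite, and adding an edge or taking a union of cores gives

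$$\Phi(K,v)\le\hat Bc_{vv'}+\Phi(K,v'),\qquad \Phi(K'\cup K'',v)\le\Phi(K',v)+\Phi(K'',v)$$

for disjoint $K',K''$. Also $\Phi(\{\chi(p)\},v)\le-\gamma(p,v)$ and $\Phi(\{0\},a')=0$.

Multiply (6) by $\Phi(K,v)$ and sum over all states. The relations above yield

$$\sum_K\omega_K\Phi(K,a)\le\hat B\sum_{K,v,v'}c_{vv'}\zeta_{K,v,v'}-\sum_{p,v}\gamma(p,v)\,\xi_{pv}.$$

By (5), the assignment cost of the block is at least $\lambda C_{aa'}-\sum_{p,v}\gamma(p,v)\xi_{pv}$. Its total contribution to (4) is therefore at least

$$\sum_K\omega_K\big(C_{aa'}+\Phi(K,a)\big)\ge\lambda\,\mathrm{OPT},$$

where the last step is (3). Summing over the blocks proves the claim.

Now add, for each client $p$, a flow $f^p$ that ships $x_{pv}$ units from $r_p$ to each router $v$. Write $f^p_e$ for its total in both directions of $e$, and impose

$$u_e\ge\hat Bz_e+\sum_pB_pf^p_e\qquad(e\in E).$$

Cheapest flows use shortest paths, so the minimum of $c\cdot u$ equals the minimum of (4). Thus the projection onto $u$ and the polyhedron $\mathcal U$ have the same minimum for every $c\ge0$. Both lie in $\mathbb R^E_+$ and are closed upwards, so they coincide.

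There are $n^2|\mathcal H|$ blocks of size $3^k\cdot\mathrm{poly}$, and $3\mathrm e<8.2$. ∎

### 3.2 A lower bound on the size

One construction gives all our lower bounds for trees. Let $\mathcal S$ be a family of sets covering a universe of $N$ elements. Let $g,t\ge1$ and $M\ge2$ be integers, and put $k=gt$ and $\ell=2t+1$. All edges have unit cost.

The network has routers $o,o_1,\dots,o_g$ and $g$ *legs*. Leg $i$ has $t$ layers, each containing one copy of every set in $\mathcal S$. Consecutive layers are completely joined. The first layer is joined to $o$ and the last to $o_i$.

Each element $j$ has a router $r_j$. It is connected to every copy of every set containing $j$ by a separate path with $\ell$ edges, called a *spoke*.

There is a sender of threshold $M$ at $o$, a receiver of threshold $M$ at each $o_i$, and a unit receiver at each $r_j$. Hence

$$\hat B=M,\qquad\Delta=(g-1)M+N.$$

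Put $C_0=M(g+k)+N\ell$.

**Lemma 3.3.** *Some optimal core is a tree containing $o,o_1,\dots,o_g$. Let $S$ be any tree containing these routers. Suppose that it contains $m$ copies of sets, which leave $\nu$ elements uncovered, and $s$ further routers. Then*

$$C(S)\ge C_0+M(m-k)+(M-1)s+\nu\ge C_0+M\max\{m-k,0\}+\nu. \tag{8}$$

*Moreover, $\mathrm{OPT}=C_0$ if and only if at most $k$ sets cover the universe.*

*Proof.* Extending a core by a shortest path to a client of weight $M$ does not increase (2). This proves the first statement.

The tree $S$ has $g+m+s$ edges. Let $s_j$ count its routers among $r_j$ and the interiors of the spokes of $j$, so that $s=\sum_js_j$. Since $S$ is connected and contains $o$, we have $d(r_j,S)\ge\ell-s_j$. If $j$ is uncovered, then $s_j=0$ and $d(r_j,S)\ge\ell+1$. Substitution into (2) gives the first inequality.

Suppose that in exactly $q$ legs the tree misses an entire layer. In each such leg, the path from $o_i$ to $o$ must traverse a spoke attached to that leg. Hence $s\ge2tq$, while $m\ge k-tq$. Since $2(M-1)\ge M$, we get $M(m-k)+(M-1)s\ge0$. The second inequality follows.

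If $\mathrm{OPT}=C_0$, then (8) gives $m\le k$ and $\nu=0$. Conversely, a cover by at most $k$ sets gives a core of cost $C_0$: choose one copy in each layer so that every set of the cover occurs. ∎

**Theorem 3.4.** *For every even $\Delta\ge2$ and every $\hat B\ge2$, there is an instance with these parameters and $O(\Delta^4)$ routers for which every extended formulation of $\mathcal U$ has size $2^{\Omega(\Delta)}$.*

*Proof.* Take $N=\Delta$, $M=\hat B$, $g=1$ and $t=N/2$, and let $\mathcal S$ consist of all pairs of elements. The face of $\mathcal U$ minimizing $\sum_eu_e$ is the convex hull of the vectors $u^T$ of cost $C_0$.

Root such a tree $T$ at $o$. By (1), $u_e^T$ is the minimum of $M$ and the weight below $e$. The edges with $u^T_e=M$ form a tree $S$ containing $o$ and $o_1$, and

$$C_0=M|E(S)|+\sum_jd_T(r_j,S)\ge C(S).$$

By (8), $\nu=0$ and $m\le N/2$. Thus $m=N/2$, and the copies in $S$ form a perfect matching of the universe. The first inequality of (8) then gives $s=0$.

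It follows that $d_T(r_j,S)=\ell$ for all $j$. So $r_j$ is joined to $S$ by the spoke to the unique copy in $S$ containing $j$. That spoke has reservation one, and all other spokes of $j$ have reservation zero.

For a pair $\{j,j'\}$, let $\pi(u)_{jj'}$ be half the total reservation on the first edges of all spokes leading to copies of that pair. The linear map $\pi$ sends $u^T$ to the incidence vector of its matching, and every perfect matching arises in this way. Thus a face of $\mathcal U$ projects onto the perfect matching polytope of $K_N$. Rothvoß [13] proved that every extended formulation of that polytope has size $2^{\Omega(N)}$. ∎

Since $\hat B$ is arbitrary, the lower bound persists when $B^-/B^+$ is arbitrarily close to one.

## 4 Algorithms

### 4.1 Exact algorithms

**Theorem 4.1.**

1. *For arbitrary nonnegative rational costs, the AVPNTP can be solved in deterministic time $O(8.2^\kappa)\cdot\mathrm{poly}$.*
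2. *For unit costs, it can be solved with error probability at most $1/3$ in time $2^\kappa(\Delta+1)^{O(1)}\cdot\mathrm{poly}$, and hence in time $2^\Delta\cdot\mathrm{poly}$.*

*Proof.* For the first part, Lemma 2.2 and (3) show that $\mathrm{OPT}$ is the minimum of $C_{aa'}+\Phi(K,a)$ over all blocks and all $K\ni0$. We have

$$\Phi(\{0\},v)=\hat Bd(v,a'),\qquad \Phi(\{i\},v)=\min_{v',\ \chi(p)=i}\{\hat Bd(v,v')-\gamma(p,v')\}.$$

For $|K|\ge2$, the Dreyfus–Wagner recursion reads

$$\Phi(K,v)=\min\{\hat Bd(v,v')+\Phi(K',v')+\Phi(K'',v')\},$$

with the minimum over routers $v'$ and partitions of $K$ into two nonempty sets. This takes time $O(3^\kappa)\cdot\mathrm{poly}$ per block.

For the second part we use an algebraic sieve, following Koutis, Williams and Björklund *et al.* [14]. Fix $a,a'$ and an integer $0\le h\le\kappa$.

A *layout* is a rooted tree in which every internal node has two children and the leaves are numbered $0,\dots,h$ from left to right. Each node is placed at a router, and leaf $0$ is placed at $a'$. Each leaf $i\ge1$, placed at $v_i$, carries a client $p_i$ with $B_{p_i}\le\Delta$ and $\gamma(p_i,v_i)\ge0$.

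The *length* of a layout is the distance from $a$ to its root plus the sum of the distances between adjacent nodes. Its *gain* is $\sum_i\gamma(p_i,v_i)$. It is *proper* if its clients are distinct.

By (3), a proper layout of length $L$ and gain $\Gamma$ gives a core of cost at most $C_{aa'}+\hat BL-\Gamma$. Conversely, root the core $S$ of Lemma 2.2 at $a$. Attach a zero-length leaf at $a'$, and one at $v_p$ for each $p\in Q$. Delete the branches containing no such leaf, split nodes with more than two children, and suppress nodes with one child. Order the children so that the leaf at $a'$ comes first. This is a proper layout of length at most $c(S)$ and gain $\sum_{p\in Q}\gamma(p,v_p)$.

It therefore suffices to find the pairs $(L,\Gamma)$ attained by proper layouts.

Work over a field of characteristic two, with indeterminates $s,t,X_p$ and the indeterminates $Y$ below. Put $F_{0,0,v}=[v=a']$, and

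$$F_{i,i,v}=\sum_{p:\ B_p\le\Delta,\ \gamma(p,v)\ge0}Y_{i,v,p}\,X_p\,t^{\gamma(p,v)}\qquad(1\le i\le h),$$

$$F_{i,j,v}=\sum_{i\le m<j}\ \sum_{v',v''}Y_{i,m,j,v,v',v''}\,s^{d(v,v')+d(v,v'')}F_{i,m,v'}F_{m+1,j,v''}\qquad(i<j).$$

The polynomial $F=\sum_vs^{d(a,v)}F_{0,h,v}$ has one term per layout. This term is $s^Lt^\Gamma\prod_iX_{p_i}$ times a monomial in $Y$ that determines the layout.

Introduce further indeterminates $\theta_{p,l}$ for $1\le l\le h$. For each $J\subseteq\{1,\dots,h\}$, substitute $X_p=\sum_{l\in J}\theta_{p,l}$ in $F$, and add the $2^h$ results. In the expansion of $\prod_iX_{p_i}$, a choice of indices $l_1,\dots,l_h$ occurs $2^{h-|\{l_1,\dots,l_h\}|}$ times. Only permutations survive, so the product becomes $\det(\theta_{p_i,l})_{i,l}$. This determinant is a nonzero polynomial exactly when the clients are distinct.

Distinct layouts have distinct $Y$-monomials and cannot cancel. Hence the coefficient of $s^Lt^\Gamma$ in the sum is nonzero exactly when a proper layout with these values exists.

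This coefficient has degree at most $3h$ in $(Y,\theta)$. Evaluation at a random point of a field with at least $6h+2$ elements detects that it is nonzero with probability at least $1/2$. The degrees in $s$ and $t$ are at most $(2h+1)n$ and $h\Delta n$. So one evaluation of all coefficients takes time $2^h(\Delta+1)^{O(1)}\cdot\mathrm{poly}$, and repetition makes the total error probability small.

To recover a best layout, set the $Y$-variables to zero one at a time, whenever the relevant coefficient remains nonzero. The remaining variables describe one layout. Finally, $\kappa\le\min\{\Delta,|P|\}$ implies $2^\kappa(\Delta+1)^{O(1)}\le2^\Delta\cdot\mathrm{poly}$. ∎

### 4.2 An approximation scheme

**Theorem 4.2.** *For arbitrary nonnegative rational costs and $0<\varepsilon\le1$, a VPN tree of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $n^{3\delta/\varepsilon}\cdot\mathrm{poly}$.*

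*Proof.* Enumerate the nonempty sets $X$ of at most $2+3\delta/\varepsilon$ routers. For each, take the core formed by shortest paths along a minimum spanning tree of the metric $(X,d)$. Return the tree that Lemma 2.1 constructs from the best core.

Let $S$ be as in Lemma 2.2. If it is a single router, it is found. Otherwise it has fewer than $2+\delta$ leaves, and hence fewer than $\delta$ branch vertices. Mark all of these. The weight assigned to unmarked routers is at most $\Delta$.

Walk along each path between consecutive marked routers. Mark a router whenever the weight accumulated since the preceding mark exceeds $\varepsilon\hat B$. This adds at most $\delta/\varepsilon$ marks, so the marked set $X$ is enumerated.

A minimum spanning tree of $(X,d)$ costs at most $c(S)$. The unmarked routers between two consecutive marks receive weight at most $\varepsilon\hat B$. Moving their clients to one of these two marks therefore costs at most $\varepsilon\hat Bc(S)\le\varepsilon\,\mathrm{OPT}$ in total. ∎

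### 4.3 Lower bounds on the running time

We use three standard hypotheses, in the following forms.

- The Set Cover Conjecture [16] states that for every $\eta>0$, Set Cover on $N$ elements has no $(2-\eta)^N\cdot\mathrm{poly}$ algorithm, even a randomized one.
- The Exponential Time Hypothesis (ETH) excludes time $2^{o(N)}\cdot\mathrm{poly}$ for Set Cover [17].
- Under Gap-ETH, Manurangsi [18] proved that no $f(k)I^{o(k)}$ algorithm distinguishes set systems in which $k$ sets cover the universe from those in which any $k$ sets cover at most $2/3$ of it. His result holds for every constant above $1-1/\mathrm e$.

**Theorem 4.3.** *Fix $0<\delta_0\le1$. The following hold for the AVPNTP with unit costs, for every function $f$, taken nondecreasing in part 3.*

1. *Even when $\delta\le\delta_0$, the Set Cover Conjecture excludes exact algorithms with running time $(2-\eta)^\Delta\cdot\mathrm{poly}$ for $\eta>0$. ETH excludes time $2^{o(\Delta)}\cdot\mathrm{poly}$.*
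2. *Even when $\delta\le\delta_0$, Gap-ETH excludes a $(1+\varepsilon)$-approximation scheme with running time $f(\varepsilon)I^{o(1/\varepsilon)}$.*
3. *Gap-ETH excludes a $20/19$-approximation with running time $f(\delta)I^{o(\delta)}$.*

*Proof.* Use the construction of Section 3.2, assuming $N\ge2$. For part 1, take $g=1$, $t=k$ and $M=\lceil N/\delta_0\rceil$. Then $\Delta=N$ and $\delta\le\delta_0$, and Lemma 3.3 decides whether $k$ sets cover the universe.

For the other parts, suppose that any $k$ sets cover at most $2N/3$ elements. Then $m$ sets cover at most $(2N/3)\max\{1,m/k\}$ elements. Indeed, for $m\ge k$, assign each covered element to one set containing it and keep the $k$ sets receiving the most elements. If $M\ge N/k$, inequality (8) now gives

$$\mathrm{OPT}\ge C_0+N/3 .$$

If instead $k$ sets cover the universe, then $\mathrm{OPT}=C_0$.

For part 2, keep the parameters of part 1. They give $C_0\le7kN/\delta_0$, so accuracy $\varepsilon=\delta_0/(22k)$ distinguishes the two cases.

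For part 3, replicate all elements equally so that $N\ge2k$. Take $g=k$, $t=1$ and $M=\lceil N/k\rceil$. Then $k-1\le\delta\le2k$ and $C_0=2Mk+3N\le6N$. Any ratio below $19/18$ distinguishes the two cases. ∎

## 5 Design without the tree requirement

We now consider the VPNDP. Once the paths are fixed, the reservation on an edge is the value of a bipartite transportation problem. By König's theorem, it is the minimum weight of a set of senders and receivers covering all pairs whose path uses that edge.

This gives the following reformulation, also used by Grandoni, Rothvoß and Sanità [7]. Choose edge sets $A_p$ and $Z_p$ minimizing

$$\sum_p\big(b_p^+c(A_p)+b_p^-c(Z_p)\big), \tag{9}$$

subject to $A_p\cup Z_q$ connecting $r_p$ to $r_q$ whenever $b_p^+b_q^->0$. Denote the optimum by $\mathrm{OPT}^*$.

Splitting a client into several clients at the same router does not change $\mathrm{OPT}^*$. All the resulting senders may adopt the cheapest of their sets, and so may the receivers.

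### 5.1 Nearly symmetric thresholds

Symmetric instances are easy, and their optimal value is stable. We use the pyramidal routing theorem, conjectured by Grandoni *et al.* [19] and proved in [5]. It concerns paths from one of $k$ terminals to all $k$ of them. If $n_e$ of these paths use $e$, then $\sum_ec_e\min\{n_e,k-n_e\}$ is at least the minimum, over routers $v$, of the total distance from $v$ to the terminals.

**Proposition 5.1.** *Let $k=\sum_p\min\{b_p^+,b_p^-\}>0$ and $k'=\sum_p|b_p^+-b_p^-|$. Then*

$$\min_{v\in V}C(\{v\})\le\Big(1+\frac{3k'}{2k}\Big)\mathrm{OPT}^*.$$

*In particular, the VPNDP is polynomial when $b^+=b^-$.*

*Proof.* Split the clients into $k$ symmetric unit clients, at routers $r_1,\dots,r_k$, and $k'$ unit senders or receivers. In an optimal solution of (9), let $C_1$ be the cost of the former and $C_2$ that of the latter. Let $v$ minimize $m=\sum_id(r_i,v)$.

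Choose an $r_i$–$r_j$ path in $A_i\cup Z_j$ for all $i,j$, trivial for $i=j$. Fix an edge $e$. Let $n_i$ and $n'_j$ count the paths through $e$ from sender $i$ and to receiver $j$. Put $y_i=\min\{n_i,k-n_i\}$ and $y'_j=\min\{n'_j,k-n'_j\}$.

As in [19], give each pair whose path uses $e$ the traffic $(y_i/n_i+y'_j/n'_j)/k$. Row $i$ sums to at most $(y_i+n_i)/k\le1$, and likewise for columns. Thus at least $(\sum_iy_i+\sum_jy'_j)/k$ of the $2k$ sets contain $e$. Summing over the edges and applying the pyramidal routing theorem $2k$ times gives $C_1\ge2m$.

An additional receiver $q$ satisfies $d(r_q,v)\le c(Z_q)+c(A_i)+d(r_i,v)$ for every $i$. Averaging gives $d(r_q,v)\le c(Z_q)+3C_1/(2k)$. Additional senders are treated in the same way. Hence $C(\{v\})\le C_1+C_2+3k'C_1/(2k)$. ∎

### 5.2 One asymmetric client

For $\Delta\le1$, Lemma 2.2 leaves no room for two leaves, so a single router is an optimal core and the tree problem is polynomial. The unrestricted problem is already hard.

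**Theorem 5.2.** *The VPNDP is NP-hard for unit edge costs when every client has $b_p^+=b_p^-=1$, except for one client with $b_p^+=0$ and $b_p^-=1$.*

*Proof.* Take a set cover instance with $N$ elements, sets of size at most $s$, and minimum cover size $\tau\le N$. We first allow polynomially bounded integer costs and thresholds.

Create a router for each element $j$ and each set $\sigma$, and three further routers $h,o,q$. Put $L=8N+1$, and add these edges:

- *short* edges $jh$ of cost $1$, and $\sigma q$ of cost $2$;
- *left* edges $j\sigma$ of cost $L$, for $j\in\sigma$;
- *right* edges $\sigma o$ of cost $L$.

Each element carries a symmetric client with thresholds $2$. Router $o$ carries a symmetric client with thresholds $2N$, and $q$ carries a unit receiver. The objective (9) becomes

$$2\sum_j\big(c(A_j)+c(Z_o)\big)+2\sum_j\big(c(A_o)+c(Z_j)\big)+c(Z_q). \tag{10}$$

We claim that

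$$8NL+6N+2\tau-2(6s+1)\le\mathrm{OPT}^*\le8NL+6N+2\tau. \tag{11}$$

*Upper bound.* Choose a minimum cover, and for each $j$ a set $\sigma_j\ni j$ of that cover. Put $A_j=\{jh,j\sigma_j,\sigma_jo\}$ and $Z_j=\{jh\}$. Let $A_o$ be any one of the sets $A_j$, and let $Z_o=\emptyset$. Let $Z_q$ join $q$ to all sets of the cover. This solution is feasible and has the stated cost.

*Long edges.* Consider an optimal solution. Every path between an element and $o$ uses a left edge and a right edge. So each of the $2N$ parenthesized terms in (10) is at least $2L$.

The upper bound is less than $8NL+L$. Therefore each of these terms pays for exactly one left edge and exactly one right edge, counting multiplicity, and $Z_q$ contains only short edges.

To reach $q$, each $A_j$ must contain a left edge, and $A_o$ must contain a right edge, say $\sigma^*o$. Consequently each $Z_j$ has no right edge and at most one left edge. Each $A_j$ has exactly one left edge and at most one right edge.

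Let $c'$ denote the cost of the short edges in a set. Put

$$f_j=c'(A_j)+c'(Z_o),\qquad g_j=c'(A_o)+c'(Z_j),\qquad \mathcal C=\{\sigma:\sigma q\in Z_q\}.$$

By (10), it remains to show that

$$\sum_jf_j+\sum_jg_j+|\mathcal C|\ge3N+\tau-(6s+1). \tag{12}$$

*Receivers.* If $j\notin\sigma^*$, then $g_j\ge2$. To see this, follow the path from $j$ to $o$ in $A_o\cup Z_j$. If its left edge starts at another element, it first uses two edges at $h$. Otherwise it enters a set other than $\sigma^*$, and must use two edges at $q$. Hence $\sum_jg_j\ge2(N-s)$.

*Uncovered elements.* If $j$ is not covered by $\mathcal C$, then $f_j\ge2$. If the left edge of $A_j$ starts at another element, the path from $j$ to $o$ uses two edges at $h$. Otherwise that edge is $j\sigma$ with $\sigma\notin\mathcal C$. The path from $j$ to $q$ in $A_j\cup Z_q$ can use no other left edge and cannot pass through $o$. It must therefore use $\sigma q$, which belongs to $A_j$ and costs $2$.

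*Senders without short edges.* Let $Y=\{j:c'(A_j)=0\}$, and fix an element $j'$. For $j\in Y\setminus\{j'\}$, the path from $j$ to $j'$ in $A_j\cup Z_{j'}$ avoids $o$, since only one right edge is available. Inspecting its first two edges shows that one of the following holds:

- $jh\in Z_{j'}$;
- $j$ belongs to the set incident with the left edge of $Z_{j'}$, if there is one;
- $j$ belongs to a set $\sigma$ with $\sigma q\in Z_{j'}$.

Thus $|Y|\le1+s+s\,c'(Z_{j'})$.

If $|Y|>4s+1$, then $c'(Z_{j'})\ge4$ for every $j'$. In this case $\sum_jg_j\ge4N\ge3N+\tau$, which gives (12).

Otherwise, let $\nu$ be the number of elements not covered by $\mathcal C$. We have $\sum_jf_j\ge N-|Y|+\nu$ and $|\mathcal C|+\nu\ge\tau$. Together with $\sum_jg_j\ge2(N-s)$, this again gives (12). The claim (11) is proved.

Apply the construction to $6s+2$ disjoint copies of a given set cover instance. This multiplies its cover number by $6s+2$ and leaves $s$ unchanged. By (11), $\mathrm{OPT}^*$ then determines the original cover number.

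Finally, split the symmetric clients into unit clients and subdivide all edges into unit edges. Both operations have polynomial size and preserve the optimum. ∎

## 6 Conclusion

The balanced VPN tree problem is the first member of a family of tractable cases. An imbalance $\Delta$ costs a factor $2^{O(\Delta)}$ in both running time and formulation size. This factor is unavoidable for formulations, and under ETH also for algorithms. Without the tree requirement, a single unit of asymmetry already makes the problem NP-hard.

Two quantitative questions remain. We do not know whether base 2 can be reached deterministically or for arbitrary costs, and the best base for the size of an exact formulation is open. It would also be useful to test whether the blocks of Section 3.1 can be generated on demand within a Branch-and-Cut algorithm such as that of [1].
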